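\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The Laplace Limit and Over-Relaxation on Trees]{The Laplace Limit Is the Sharp Constant for Over-Relaxation of the Tree Based Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F10; Secondary: 47A56, 41A17}
\keywords{Kaczmarz method, over-relaxation, spectral radius, Laplace limit}

\begin{abstract}
The distributed Kaczmarz algorithm of Hegde, Keinert and Weber solves a linear system that has one equation at each node of a rooted tree. It converges for all relaxation parameters in an interval $(0,\Omega)$, and its authors conjectured that $\Omega\le 4$. We find the exact asymptotics of the largest possible $\Omega$. Over all systems and all weighted trees with at most $h$ levels, with any number of nodes and unknowns, the supremum of $\Omega$ is $(L^{-2}+o(1))h^2$, where $L=0.6627\ldots$ is the Laplace limit of Kepler's equation. The bound $\Omega\le 1+h^2/L^2$ holds for every $h$. For large $h$, every constant below $L^{-2}$ is achieved by real, possibly overdetermined systems with equal weights, whose number of unknowns and bound on the convergence factor do not depend on $h$. No fixed number of unknowns achieves the constant $L^{-2}$ itself.
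\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method \cite{K} solves $A\vec x=\vec b$ by moving an estimate toward the hyperplane of one equation at a time. A relaxation parameter $\omega$ scales each move, and the classical method converges precisely for $0<\omega<2$. Hegde, Keinert and Weber \cite{HKW} adapted the method to equations stored at the nodes of a tree, and proved convergence on the same range. In their experiments, convergence persisted on a longer interval $(0,\Omega)$. They conjectured that $\Omega$ is at most $4$ \cite[Example 1]{HKW}.

We ask how long this interval can be. The answer depends on the number $h$ of levels of the tree, which measures the sequential cost of an iteration. If $\Omega_h$ denotes the supremum of $\Omega$ over all systems and weighted trees with at most $h$ levels, our main result is
\begin{equation}\label{Eq:main}
\lim_{h\to\infty}\frac{\Omega_h}{h^2}=\frac1{L^2}=2.2767\ldots,
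\qquad L=\max_{x>0}\frac{x}{\cosh x}=0.6627\ldots.
\end{equation}
The number $L$ is the Laplace limit, the critical eccentricity for the power series solution of Kepler's equation \cite{Finch}.

The iteration matrix is a polynomial of degree at most $h$ in $\omega$, so one might expect Chebyshev polynomials to be extremal. They are not. If the iteration is nonexpansive in a single norm throughout the interval, then the constant is at most the Chebyshev value $16/\pi^2=1.6211\ldots$. The remaining factor comes from non-normality, and all of it is obtained only as the number of unknowns tends to infinity. We therefore solve the extremal problem first for operators on a Hilbert space, and then reduce the solution to a finite tree.

\subsection{Notation}
We write $\rho(\cdot)$ for the spectral radius, and $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for the kernel and range. Hilbert spaces are complex and separable, and $\|\cdot\|$ is the Hilbert space norm or its operator norm. The unilateral shift on $\ell^2$ is $S$, and $\Pi=I-SS^*$ is the projection onto the first coordinate. A matrix function is \emph{real} if its Taylor coefficients at $0$ are real. The letter $C$ denotes a constant that may change between occurrences. We put
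\[
z=1-\omega,\qquad \Delta=\{\omega\in\mathbb C:|z|\le1\},\qquad
e_\tau(\omega)=\exp\big(\tau|\Im\sqrt\omega|\big).
\]
The maximum in Equation (\ref{Eq:main}) is attained at the positive solution $u$ of $u=\coth u$. Hence
\begin{equation}\label{Eq:u}
L=\frac1{\sinh u},\qquad u^2=1+L^2,\qquad e^{-2u}=\frac{u-1}{u+1}.
\end{equation}

\subsection{The Algorithm and Its Relaxation Interval}
Each node $v$ of a finite tree, including the root $r$, holds an equation $\vec a_v^{\,*}\vec x=b_v$. We normalize so that $\|\vec a_v\|=1$. In the dispersion stage, which starts at the root, a node replaces the estimate $\vec x$ that it receives by $\vec x+\omega(b_v-\vec a_v^{\,*}\vec x)\vec a_v$ and sends the result to its children. In the pooling stage, each node that is not a leaf averages the estimates returned by its children, using positive weights. The next iterate is thus a convex combination of the estimates at the leaves $\ell$, with weights $w(\ell,r)$.

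Let $r=(\ell,1),\dots,(\ell,p_\ell)=\ell$ be the path to the leaf $\ell$. The number of \emph{levels} is $\max_\ell p_\ell$. The linear part of one iteration is
\[
\mathcal B(\omega)=\sum_\ell w(\ell,r)\,
(I-\omega\vec a_{\ell,p_\ell}\vec a_{\ell,p_\ell}^{\,*})\cdots
(I-\omega\vec a_{\ell,1}\vec a_{\ell,1}^{\,*}),
\]
which we restrict to its invariant subspace $\mathcal R(A^*)$. For a consistent system, the iterates converge to a solution from every initial estimate if and only if $\rho(\mathcal B(\omega))<1$. We define
\[
\Omega=\sup\{t:\rho(\mathcal B(\omega))<1\text{ for all }0<\omega<t\}.
\]
It is proved in \cite{HKW} that $\Omega\ge2$. We let $\Omega_{h,d}$ denote the supremum of $\Omega$ over weighted trees with at most $h$ levels and systems of rank at most $d$, so that $\Omega_h=\sup_d\Omega_{h,d}$. There is no restriction on the number of children of a node, and an equation may occur at several nodes.

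\subsection{Related Work}
The closest work after \cite{HKW} is that of Borgard et al.\ \cite{Borgard}. They prove convergence with parameters larger than $2$ on certain subnetworks, under a norm condition, while the parameter at the root stays below $2$. Here, as in the conjecture, all nodes use the same parameter, so the rest of the tree has to undo a large overshoot at the root. Averaging along paths also occurs in string-averaging methods \cite{CEH}, and relaxation of averaged randomized Kaczmarz steps is studied in \cite{Moorman}. To our knowledge, the constant in Equation (\ref{Eq:main}) has not been determined before.

Stability intervals that grow quadratically with the degree are familiar from Runge--Kutta--Chebyshev methods \cite{HW}. Jeltsch and Nevanlinna \cite{JN} used the maximum principle to limit the stability regions of explicit methods. Our upper bound is in that spirit. It rests on Vesentini's theorem \cite{V}, that the spectral radius of a holomorphic operator function is subharmonic, and on the argument of the spectral Schwarz lemma \cite{Gl}.

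The construction borrows four ideas. Realizing analytic set-valued functions as spectra goes back to S{\l}odkowski \cite{Sl}. The reduction to finite dimensions imitates Voiculescu's use of quasicentral approximate units \cite{Vo}. The periodization is due to Levitan and H\"ormander \cite{Ho}. The factorization in Lemma \ref{L:head} is the standard one for paraunitary filter banks \cite{Va}.

\section{Analysis of the Relaxation Interval}

Subsection \ref{ssec:upper} contains the upper bound and two obstructions to attaining it. The matching construction takes three steps. We build an entire operator function in subsection \ref{ssec:models}, convert it into matrix polynomials in subsection \ref{ssec:poly}, and realize these by trees in subsection \ref{ssec:trees}.

\subsection{Upper Bounds}\label{ssec:upper}

Every path begins at the root, so a tree with at most $h$ levels satisfies
\begin{equation}\label{Eq:three}
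\deg\mathcal B\le h,\qquad \mathcal B(0)=I,\qquad \mathcal B(1)\vec a_r=0.
\end{equation}

\begin{theorem}\label{Th:upper}
For every $h\ge1$,
\[
\Omega_h\le 1+\inf_{x>0}\frac{\cosh^2 hx}{\sinh^2x}\le 1+\frac{h^2}{L^2}.
\]
\end{theorem}

\begin{proof}
Fix $0<t<\Omega$ and $x>0$, and put $y_0=\tanh x$ and $c=ty_0^2$. If $c\le1$, then $t\le1+1/\sinh^2x$, which suffices. Assume therefore that $1<c<t$, and define
\[
\omega(y)=\frac{c-ty^2}{1-y^2},\qquad
F(y)=\Big(\frac{1-y}{1+y}\Big)^h\mathcal B(\omega(y)).
\]
Since $\deg\mathcal B\le h$, the function $F$ is holomorphic on the closed right half-plane, including $1$ and $\infty$. The imaginary axis is mapped into $[c,t]$, so $\rho(F)\le1$ there. By subharmonicity, $\rho(F)\le1$ on the half-plane. Moreover $F(y_0)=sI$, where $s=e^{-2hx}$. Hence
\[
F_1(y)=\frac{y+y_0}{y-y_0}\,\big(F(y)-sI\big)\big(I-sF(y)\big)^{-1}
\]
is holomorphic on the same set. By spectral mapping, $\rho(F_1)\le1$ on the imaginary axis, and thus on the half-plane.

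We have $\omega(y_1)=1$ at the point $y_1\in(0,y_0)$ given by
\[
y_1^2=\frac{c-1}{t-1}=y_0^2-\frac{1-y_0^2}{t-1}.
\]
The matrix $F(y_1)$ is singular, so $s(y_0+y_1)/(y_0-y_1)$ is an eigenvalue of $F_1(y_1)$. It is at most $1$, which means that $y_1\le y_0\tanh hx$. Substituting the formula for $y_1^2$ gives $t-1\le\cosh^2hx/\sinh^2x$. For the second inequality, take $x=u/h$ and use $\sinh x\ge x$.
\end{proof}

\begin{theorem}\label{Th:rank}
For every fixed $d$, we have $\limsup_{h\to\infty}\Omega_{h,d}/h^2<L^{-2}$.
\end{theorem}

\begin{proof}
Suppose not. Along a sequence $h\to\infty$, there are then iteration matrices of one fixed size and numbers $t<\Omega$ with $t/h^2\to L^{-2}$. Apply the preceding proof with $x=u/h$, so that $s=e^{-2u}$ and $c\to\cosh^2u>1$. Put $y=\eta/h$. For fixed $\eta$,
\[
\omega(y)\to\omega_\eta:=1+\frac{1-\eta^2}{L^2},\qquad
\Big(\frac{1-y}{1+y}\Big)^h\to e^{-2\eta}.
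\]
Bounded sets of $\omega$ correspond to $y=O(1/h)$, so the inequality $\rho(F)\le1$ bounds the eigenvalues of $\mathcal B(\omega)$ locally uniformly. By Montel's theorem, a subsequence of the characteristic polynomials converges to some $P(\omega,\lambda)$, monic in $\lambda$ with entire coefficients, and $P(1,0)=0$.

Let $\Re\eta>0$ and $\eta\ne u$. The bounds on $F$ and $F_1$ show that each root $\lambda$ of $P(\omega_\eta,\cdot)$ satisfies $|e^{-2\eta}\lambda|\le1$ and $|g(\eta,\lambda)|\le1$, where
\[
g(\eta,\lambda)=\frac{\eta+u}{\eta-u}\cdot\frac{e^{-2\eta}\lambda-s}{1-se^{-2\eta}\lambda}.
\]
By Equation (\ref{Eq:u}), $g(\eta,\lambda)=1$ if and only if
\begin{equation}\label{Eq:extremal}
\lambda=e^{2\eta}\,\frac{\eta-1}{\eta+1}.
\end{equation}
The product of $\xi-g(\eta,\lambda)$ over the roots $\lambda$ is holomorphic in $\eta$. It has no zeros when $\xi>1$, and it vanishes at $\eta=1$ when $\xi=1$. By Hurwitz's theorem it vanishes identically when $\xi=1$. Thus (\ref{Eq:extremal}) is a root of $P(\omega_\eta,\cdot)$, and by analytic continuation this holds for all $\eta\ne-1$. But (\ref{Eq:extremal}) has a pole at $\eta=-1$, while the roots of $P$ are locally bounded.
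\end{proof}

\begin{theorem}\label{Th:norm}
Suppose that the tree has at most $h$ levels, and that $\mathcal B(\omega)$ is nonexpansive in one fixed norm for all $0\le\omega\le t$. Then
\[
t\le\csc^2\frac{\pi}{4h}=\frac{16}{\pi^2}h^2+O(1).
\]
\end{theorem}

\begin{proof}
We may assume $t\ge1$. Choose a linear functional $\xi$ that attains its norm at $\vec a_r$, scaled so that $\xi(\vec a_r)=1$. The real polynomial $p(\omega)=\Re\xi(\mathcal B(\omega)\vec a_r)$ satisfies $|p|\le1$ on $[0,t]$, $p(0)=1$ and $p(1)=0$. By M.~Riesz's lemma \cite{BE}, a nonzero real trigonometric polynomial of degree at most $h$ whose modulus is largest at $0$ has no zero with $|\theta|<\pi/(2h)$. Applied to $p(t\sin^2(\theta/2))$, this gives $t\sin^2(\pi/4h)\le1$.
\end{proof}

\subsection{Operator Models}\label{ssec:models}

Despite these obstructions, the constant in Theorem \ref{Th:upper} is sharp.

\begin{theorem}\label{Th:lower}
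Let $0<\alpha<L^{-2}$. There exist an integer $d_\alpha$ and a number $q<1$ with the following property. For every sufficiently large $h$, there is a real system of rank $d_\alpha$ in $d_\alpha$ unknowns, on a tree with at most $h$ levels in which each node weights its children equally, such that
\[
\rho(\mathcal B(\omega))\le q\qquad\text{for all }1\le\omega\le\alpha h^2.
\]
\end{theorem}

Since the range $0<\omega<2$ is covered by \cite{HKW}, Theorems \ref{Th:upper} and \ref{Th:lower} give our main result.

\begin{corollary}
We have $\Omega_h/h^2\to L^{-2}$ as $h\to\infty$.
\end{corollary}

The proof of Theorem \ref{Th:lower} is divided into lemmas. An iteration matrix has norm at most $1$ on the whole disc $\Delta$, so the construction must preserve this property at every step. We call an operator function $B$, holomorphic near $\Delta$, \emph{dissipative} if $B(0)=I$ and, for some $\gamma>0$,
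\[
\|B(\omega)\|\le1-\gamma|\omega|^2\qquad(\omega\in\partial\Delta).
\]
By the maximum principle, $\|B\|<1$ on $\Delta\setminus\{0\}$. A \emph{model} is an entire dissipative function $B$ such that $\mathcal N(B(1))\ne\{0\}$ and $\rho(B(\omega))<1$ for every $\omega>0$.

\begin{lemma}\label{L:perturb}
Let $B$ be dissipative, and fix a neighborhood of $\Delta$ on which $B$ is holomorphic and bounded. Then $B'(0)$ is self-adjoint. If $E$ is holomorphic and sufficiently small on this neighborhood, $E(0)=0$, and $E'(0)$ is self-adjoint, then $B+E$ is dissipative. In particular, $\Psi B\Psi^{-1}$ is dissipative if $\Psi$ is holomorphic and sufficiently close to $I$ there, with $\Psi(0)=I$.
\end{lemma}

\begin{proof}
Put $\omega=1-e^{i\theta}$ with $|\theta|\le\pi$. The function $I-B^*B\ge\gamma|\omega|^2I$ vanishes at $\theta=0$. Hence its derivative there, which is $i(B'(0)-B'(0)^*)$, also vanishes. If $\|E\|\le\epsilon\le1$, then adding $E$ changes this function by a term that vanishes at $0$ together with its derivative. By Cauchy's estimates, the second derivative of that term is $O(\epsilon)$. The change is therefore $O(\epsilon\theta^2)=O(\epsilon|\omega|^2)$, which proves the second claim. For the last claim, note that $\Psi B\Psi^{-1}-B=[\Psi-I,B-I]\Psi^{-1}$ vanishes to second order at $0$.
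\end{proof}

For an integer $n\ge1$ and $0<\epsilon\le1$, we will use the scalar entire function
\[
\varphi_{n,\epsilon}(\omega)=\Big(\frac{\sin(\epsilon\sqrt\omega/2n)}{\epsilon\sqrt\omega/2n}\Big)^{2n},
\qquad |\varphi_{n,\epsilon}(\omega)|\le C(1+|\omega|)^{-n}e_\epsilon(\omega).
\]
It is a product of factors $1-s\omega$ with $0<s<1$, and $|1-s\omega|^2=1-s(1-s)|\omega|^2$ on $\partial\Delta$. So it is dissipative and does not vanish at $1$. Its modulus is less than $1$ on $(0,\infty)$, and multiplying a model by it gives a model. We abbreviate $\varphi=\varphi_{1,1}$.

The next lemma is the central step. We want an eigenvalue close to (\ref{Eq:extremal}). As a function of $\omega$ it has two branches, and the second has a pole. We arrange for the second branch to be absorbed by continuous spectrum before it reaches the pole.

\begin{lemma}\label{L:spectral}
For every $\tau>2L$ there is a model with $\rho(B(\omega))\le C(1+|\omega|)^{-1}e_\tau(\omega)$ on $\mathbb C$.
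\end{lemma}

\begin{proof}
\emph{Step 1: the eigenvalue.} For $\kappa\ge1$ let
\[
f(\eta)=e^{2\kappa\eta}\,\frac{\eta-1}{\eta+1},\qquad\text{so that}\qquad
f(-\eta)=\frac1{f(\eta)},\quad
f'(\eta)=2e^{2\kappa\eta}\,\frac{\kappa\eta^2-\kappa+1}{(\eta+1)^2}.
\]
Put $\eta_c=\sqrt{1-1/\kappa}$ and $m=-f(\eta_c)\ge1$. The function $f$ decreases from $-1$ to $-m$ on $[0,\eta_c]$, and then increases to $\infty$. Define $\eta_0>1$ by $f(\eta_0)=1$, and put
\[
p=\sqrt{\eta_0^2-1},\qquad c=1+p^{-2},\qquad \eta(\omega)=\sqrt{1+p^2(1-\omega)}.
\]
The last function maps $\mathbb C\setminus[c,\infty)$ conformally onto the right half-plane. We use it to identify subsets of these two domains.

For $\kappa=1$ we have $\eta_0=u$, $p=L$ and $c>2$. In this case $d\log f/d\log z=\eta$. So for $z=e^{i\theta}$ with $0\le\theta\le\pi$,
\[
\frac{d}{d\theta}\log|f|=-\Im\eta=-\frac{L^2\sin\theta}{2\Re\eta}\le-\frac{L^2}{2u}\sin\theta.
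\]
By integration and symmetry, $\log|f|\le-L^2|\omega|^2/(4u)$ on $\partial\Delta$. Thus $f(\eta(\omega))$ is dissipative.

As $\kappa\downarrow1$, we have $p\to L$ and $m\to1$, and there is a real $\omega_1\to1$ with $f(\eta(\omega_1))=(1-m)/2$. By Lemma \ref{L:perturb} we can fix $\kappa>1$ so that
\begin{equation}\label{Eq:kappa}
2\omega_1<c,\qquad 2\kappa p\sqrt{\omega_1}<\tau,\qquad
\omega\mapsto f(\eta(\omega_1\omega))\text{ is dissipative}.
\end{equation}

\emph{Step 2: the absorbing curve.} For $|y|<\pi/(2\kappa)$ put
\[
X(y)=\big(1-y^2-2y\cot2\kappa y\big)^{1/2}.
\]
The inequality $\theta\cot\theta\le1-\theta^2/3$ for $|\theta|<\pi$ gives $X(y)\ge X(0)=\eta_c>0$. Also $X\to\infty$ at both endpoints. Let
\[
G=\{x+iy:|y|<\pi/(2\kappa),\ x>X(y)\},\qquad\Gamma=\partial G.
\]
Then $G$ contains $\eta=1$, which is the point $\omega=1$. Since $(\eta-1)/(\eta+1)=(|\eta|^2-1+2iy)/|\eta+1|^2$, on $\Gamma$ we have
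\[
f(\eta)=-\frac{2y}{\sin2\kappa y}\cdot\frac{e^{2\kappa x}}{|\eta+1|^2}.
\]
The only zero of $f'$ on $\Gamma$ is the simple zero $\eta_c$. Hence $f$ decreases from $-m$ to $-\infty$ along each half of $\Gamma$. As $m>1$, Equation (\ref{Eq:kappa}) shows that the disc $\omega_1\Delta$ misses $\Gamma$. This disc contains $1$, so it lies in $G$.

The function $1+f/m$ is negative on $\Gamma$, apart from a double zero at $\eta_c$. It therefore has a holomorphic square root $g$ on a thin simply connected neighborhood $V$ of $\Gamma$ in the right half-plane. On $\Gamma$ we have $\Re g=0$ and $g'\ne0$. After choosing the sign of $g$ and shrinking $V$, we may assume that $\Re g>0$ on $V\cap G$ and $-1<\Re g<0$ on $V\setminus\overline G$. Then $\beta=(1-g)/(1+g)$ is holomorphic on $V$. It satisfies $|\beta|<1$ on $V\cap G$, and
\begin{equation}\label{Eq:beta}
|\beta|>1,\qquad \frac{2+\beta+\beta^{-1}}{4m}=-\frac1f\qquad\text{on }V\setminus\overline G.
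\end{equation}

\emph{Step 3: the operator.} On $\ell^2$ define
\[
K_\beta=\frac1{4m}(2I+S+S^*+\beta\Pi),\qquad K=K_0.
\]
Then $0\le K\le I$. From $S^*S=I$ and $\Pi S=0$ we obtain
\[
K_\beta(I-\beta S)=(I-\beta S)K.
\]
If $|\beta|<1$, this is a similarity between $K_\beta$ and $K$. If $|\beta|>1$, then $I-\beta S$ is injective, and its range is the hyperplane $\{(x_k):\sum_{k\ge0}x_k\beta^{-k}=0\}$. The vector $(\beta^{-k})_{k\ge0}$ lies outside this hyperplane, and it is an eigenvector of $K_\beta$ with eigenvalue $(2+\beta+\beta^{-1})/(4m)$. By Equation (\ref{Eq:beta}), $K_\beta$ is similar to $K\oplus(-1/f)$ on $V\setminus\overline G$. Both similarities are holomorphic in $\beta$.

Let $T=\bigoplus_{j\ge0}K^{\otimes j}$. Then $0\le T\le I$, and $T$ is unitarily equivalent to $1\oplus(K\otimes T)$. Put $\mu=1-f$ and $Y=\left(\begin{smallmatrix}0&\eta^2\\1&0\end{smallmatrix}\right)$. The matrix $Y$ is a polynomial in $\omega$ with eigenvalues $\pm\eta$, so $\mu(Y)$ is holomorphic for all $\omega\ne1$. On three open sets that cover the $\omega$-plane, define
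\begin{align*}
M_1&=\mu(\eta)\,T&&\text{on }G,\\
M_2&=\mu(\eta)\,\big(1\oplus(K_\beta\otimes T)\big)&&\text{on }V,\\
M_3&=\mu(Y)\otimes T&&\text{on }\mathbb C\setminus\overline G.
\end{align*}
On $V\cap G$, the functions $M_1$ and $M_2$ are holomorphically similar. On $V\setminus\overline G$, both $M_2$ and $M_3$ are holomorphically similar to $\mu(\eta)T\oplus\mu(-\eta)T$, because $\mu(-\eta)=-\mu(\eta)/f(\eta)$. The first and third sets are disjoint, so these similarities are the transition functions of a holomorphic Hilbert bundle over $\mathbb C$. Every such bundle is holomorphically trivial \cite{Bu,GL}. Consequently there is an entire operator function $M$ that is holomorphically similar to each $M_i$ on the domain of $M_i$.

\emph{Step 4: the spectrum.} Let $s=2/(1+m)<1$. The spectrum of $M_1$ lies in the segment $[0,\mu(\eta)]$, and that of $M_3$ lies in $[0,\mu(\eta)]\cup[0,\mu(-\eta)]$. Taking $\Re\eta\ge0$, we obtain off $\Gamma$
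\begin{equation}\label{Eq:spec}
\rho(I-sM(\omega))\le\max\big\{1,\ |1-s+sf(\eta)|,\ |1-s+s/f(\eta)|\big\},
\end{equation}
where the last entry is omitted in $G$. The left side is subharmonic, and the full right side is continuous near $\Gamma$. So the area mean value inequality extends (\ref{Eq:spec}) to $\Gamma$.

If $\omega\ge c$, then $|f|=1$. If $0\le\omega<c$, then $f\in[-m,1]$; if in addition $\omega\notin G$, then $\eta\le\eta_c$ and $1/f\in[-1,0)$. It follows that $\rho(I-sM)\le1$ on $[0,\infty)$. For complex $\omega$, we have $|f|\le e^{2\kappa\Re\eta}\le Ce_{2\kappa p}(\omega)$, and $|1/f|\le|(\eta+1)/(\eta-1)|$ is bounded outside $G$. Hence $\rho(I-sM)\le Ce_{2\kappa p}$. Finally, $s\mu(\eta(\omega_1))=1$ and $T$ has the eigenvalue $1$, so $I-sM(\omega_1)$ has a nonzero kernel.

\emph{Step 5: dissipativity.} For small $\epsilon$, the function $B_0(\omega)=\varphi_{1,\epsilon}(\omega)(I-sM(\omega_1\omega))$ has all the required properties, except possibly dissipativity. On an open disc containing $\Delta$, we have
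\[
B_0=\Psi\,\varphi_{1,\epsilon}\,\big(I-s\mu(\eta(\omega_1\omega))T\big)\,\Psi^{-1}
\]
with $\Psi$ holomorphic and invertible. By Equation (\ref{Eq:kappa}), the normal operator in parentheses is a contraction on $\Delta$ and equals $I$ at $0$. So $\Psi^{-1}B_0\Psi$ is dissipative. Let $P_j$ be the Taylor polynomials of $\Psi'\Psi^{-1}$ at the center of the disc, and solve $\Phi_j'=P_j\Phi_j$ with $\Phi_j(0)=\Psi(0)$. The solutions are entire and invertible, and they converge to $\Psi$ uniformly near $\Delta$. By Lemma \ref{L:perturb}, $B=\Phi_j^{-1}B_0\Phi_j$ is the desired model for large $j$.
\end{proof}

The number of levels will be governed by the growth of the norm of $B$, so we strengthen the last estimate.

\begin{lemma}\label{L:norm}
For every $\tau>2L$ there is a model with
\begin{equation}\label{Eq:growth}
\|B(\omega)\|\le C(1+|\omega|)^{-1}e_\tau(\omega)\qquad(\omega\in\mathbb C).
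\end{equation}
\end{lemma}

\begin{proof}
Let $B_1$, acting on $\mathcal H$, be given by Lemma \ref{L:spectral} for some $\tau_1\in(2L,\tau)$. Note that $\tau_1>1$. Put $\psi(\omega)=\delta\sin^4(\tau_1\sqrt\omega/4)$, and on $\ell^2\otimes\mathcal H$ define
\[
B_{\rm out}=\varphi I+\psi\,S\otimes I,\qquad
B_{\rm in}=B_{\rm out}+\Pi\otimes(B_1-\varphi I).
\]
The entire function $\psi$ has a double zero at $0$ and is bounded by $\delta$ on $(0,\infty)$. So for small $\delta>0$ we have $|\varphi|+|\psi|<1$ on $(0,\infty)$ and $|\psi(1)|<|\varphi(1)|$, and $B_{\rm in}$ is dissipative by Lemma \ref{L:perturb}. Fix such a $\delta$. The operator $B_{\rm in}$ is block triangular. Its diagonal blocks are $B_1$ and a copy of $B_{\rm out}$, and the latter is invertible at $\omega=1$. Hence $B_{\rm in}$ is a model.

On the circles $|\omega|=R=((4k+2)\pi/\tau_1)^2$ we have $|\psi|\ge e_{\tau_1}/C$, uniformly in the integer $k\ge1$. Fix $k$ so large that $R>3$ and that $Z=(B_1-\varphi I)/\psi$ has spectral radius less than $1$ near the circle. There $J=I-S^*\otimes Z$ is holomorphic and invertible, and
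\[
J(S\otimes I+\Pi\otimes Z)=S\otimes I-SS^*\otimes Z=(S\otimes I)J.
\]
Thus $JB_{\rm in}=B_{\rm out}J$. Put $\widetilde B_{\rm in}=B_{\rm in}\oplus\varphi I$ and $\widetilde B_{\rm out}=B_{\rm out}\oplus\varphi I$. Then $\widetilde J\widetilde B_{\rm in}=\widetilde B_{\rm out}\widetilde J$, where, by Whitehead's identity,
\[
\widetilde J:=\begin{pmatrix}J&0\\0&J^{-1}\end{pmatrix}
=\begin{pmatrix}I&J\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\-J^{-1}&I\end{pmatrix}
\begin{pmatrix}I&J\\0&I\end{pmatrix}
\begin{pmatrix}0&-I\\I&0\end{pmatrix}.
\]
In this product, replace $J$ and $J^{-1}$ by long partial sums of their Laurent series. The result $\Lambda$ and its inverse are Laurent polynomials. Moreover $\Lambda^{-1}\widetilde J$ is as close to $I$ as we wish in the Wiener algebra of absolutely convergent Laurent series on the circle.

An element of this algebra that is close to $I$ factors as $F_-F_+$, with both factors close to $I$ and $F_+(0)=I$ \cite{GL}. Here $F_+^{\pm1}$ are holomorphic inside the circle, $F_-^{\pm1}$ are holomorphic and bounded outside it, and all are continuous up to it. Write $\widetilde J=\Lambda F_-F_+$ accordingly, and define
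\[
B_2=\begin{cases}
F_+\widetilde B_{\rm in}F_+^{-1},&|\omega|\le R,\\
(\Lambda F_-)^{-1}\widetilde B_{\rm out}\,\Lambda F_-,&|\omega|\ge R.
\end{cases}
\]
The two expressions agree on the circle, so $B_2$ is entire by Morera's theorem. It is dissipative by Lemma \ref{L:perturb}, and the two similarities show that it is a model. The second expression gives $\|B_2\|\le C(1+|\omega|)^ne_{\tau_1}$ for some $n$. Now take $B=\varphi_{n+1,\epsilon}B_2$ with $\epsilon\le\tau-\tau_1$.
\end{proof}

\subsection{Matrix Polynomials}\label{ssec:poly}

\begin{lemma}\label{L:finite}
For every $\tau>2L$ there are $d\ge2$ and a real $d\times d$ model satisfying (\ref{Eq:growth}).
\end{lemma}

\begin{proof}
Take $B$ from Lemma \ref{L:norm} and a unit vector $\vec a\in\mathcal N(B(1))$. Choose finite rank orthogonal projections that fix $\vec a$ and increase to $I$. By the theorem on quasicentral approximate units \cite{Ar}, there are convex combinations $\chi_j$ of these projections such that $\|[\chi_j,X]\|\to0$ for every $X$ in a prescribed separable set of operators. We take this set to be the range of the function $B$, and define
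\[
B_j=\chi_jB\chi_j+\varphi\,(I-\chi_j^2).
\]
This is the compression of $B\oplus\varphi I$ by the isometry $\vec x\mapsto(\chi_j\vec x,(I-\chi_j^2)^{1/2}\vec x)$. Hence $\|B_j\|\le\max\{\|B\|,|\varphi|\}$, so $B_j$ is dissipative and satisfies (\ref{Eq:growth}). In particular there is an $R>2$, independent of $j$, such that $\|B_j\|<1$ on $(0,2]\cup[R,\infty)$. Also $B_j(1)\vec a=0$.

We claim that $\rho(B_j)<1$ on $[2,R]$ for large $j$. Otherwise, along a subsequence, there are $\omega_j\to\omega\in[2,R]$ and spectral values $\lambda_j\to\lambda$ of $B_j(\omega_j)$ with $|\lambda|\ge1$. Consider the $C^*$-algebra of bounded sequences of operators, modulo sequences that tend to zero in norm. In it, $\chi=(\chi_j)$ is a positive contraction that commutes with $B(\omega)$, and the class of $(B_j(\omega_j))$ is
\[
\chi^2B(\omega)+(I-\chi^2)\varphi(\omega).
\]
By Gelfand theory, each point of the spectrum of this element is a convex combination of $\varphi(\omega)$ and a spectral value of $B(\omega)$. So $\lambda$ is not in that spectrum. It follows that $B_j(\omega_j)-\lambda_jI$ is invertible for large $j$, a contradiction.

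The finite dimensional space $\mathcal R(\chi_j)$ contains $\vec a$ and reduces $B_j$. The restriction $\widehat B$ of $B_j$ to this space is therefore a matrix model. Replace each of its Taylor coefficients $X_1+iX_2$, with $X_1,X_2$ real, by $\left(\begin{smallmatrix}X_1&-X_2\\X_2&X_1\end{smallmatrix}\right)$. The resulting real function is unitarily equivalent to $\widehat B(\omega)\oplus\overline{\widehat B(\bar\omega)}$, so it has all the required properties.
\end{proof}

\begin{lemma}\label{L:poly}
Let $B$ be as in Lemma \ref{L:finite}. For all large $t$ there are real matrix polynomials $B_t$, of degree at most $\tau\sqrt t/2$, such that:
\begin{enumerate}
\item[(i)] $B_t(0)=I$, $B_t'(0)=B'(0)$ and $B_t(1)=B(1)$;
\item[(ii)] $B_t\to B$ locally uniformly as $t\to\infty$, and $\|B_t(\omega)\|\le Ce^{\tau\sqrt{|\omega|}}$ on $\mathbb C$;
\item[(iii)] $\rho(B_t(\omega))\le q_0$ for $1\le\omega\le t$.
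\end{enumerate}
The constants $C$ and $q_0<1$ do not depend on $t$.
\end{lemma}

\begin{proof}
Let $F$ be any real entire matrix function that satisfies (\ref{Eq:growth}), with constant $C_F$. For $t\ge1$, the sum
\[
\sum_{j\in\mathbb Z}F\big((x+j\pi\sqrt t)^2\big)
\]
is entire, even and $\pi\sqrt t$-periodic in $x$. For $|\Re x|\le\pi\sqrt t/2$, the terms with $j\ne0$ contribute $O(C_Ft^{-1}e^{\tau|\Im x|})$. So the sum is $O(C_Fe^{\tau|\Im x|})$ everywhere. Shifting the contour shows that its Fourier series contains only the terms $\cos(2kx/\sqrt t)$ with $2k/\sqrt t\le\tau$. Thus the sum equals $F^{[t]}(\omega)$, where
\[
\omega=t\sin^2(x/\sqrt t)
\]
and $F^{[t]}$ is a real polynomial of degree at most $\tau\sqrt t/2$. The estimate for $j\ne0$ shows that $F^{[t]}\to F$ locally uniformly. Since $|\sin\zeta|\ge|\Im\zeta|$, we have $|\Im x|\le\sqrt{|\omega|}$, and so $F^{[t]}(\omega)=O(C_Fe^{\tau\sqrt{|\omega|}})$.

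We take $B_t=(B+\varphi_{3,1}Q_t)^{[t]}$, where $Q_t$ is a real matrix polynomial of degree at most $2$. Condition (i) is a square linear system for the coefficients of $Q_t$. Its right side tends to $0$. Its matrix tends to an invertible one, because $\varphi_{3,1}$ does not vanish at $0$ or $1$. Hence (i) holds with $Q_t\to0$, and (ii) follows.

For $\omega\in[1,t]$ we may take $x\in[1,\pi\sqrt t/2]$. Then $B_t(\omega)=B(x^2)+o(1)$ uniformly. The matrices $B(x^2)$ with $x\ge1$, together with $0$, form a compact set on which $\rho<1$. Continuity of $\rho$ on matrices gives (iii).
\end{proof}

\subsection{Realization by Trees}\label{ssec:trees}

A \emph{string} of length $k\ge1$ is a product
\[
U(\omega)=(I-\omega\vec v_k\vec v_k^{\,T})\cdots(I-\omega\vec v_1\vec v_1^{\,T})
\]
with real unit vectors $\vec v_i$. A string is unitary on $\partial\Delta$, and $U'(0)$ is symmetric. We use strings to represent the high and low degree parts of a polynomial separately.

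\begin{lemma}\label{L:tail}
Given $d\ge2$ and $C,\tau,\epsilon>0$, there is an $n$ with the following property. If $N$ is a real $d\times d$ polynomial with $\|N(\omega)\|\le Ce^{\tau\sqrt{|\omega|}}$ on $\mathbb C$, then there are finitely many strings $U_i$, of lengths $k_i\le\deg N$, and weights $w_i>0$ such that
\[
\deg\Big(N-\sum_iw_i(U_i-I)\Big)\le n,\qquad\sum_i10^{k_i}w_i\le\epsilon.
\]
\end{lemma}

\begin{proof}
We take $n\ge3$. The coefficient of $\omega^k$ in a string of length $k$ is
\[
(-1)^k\Big(\prod_{i<k}\langle\vec v_{i+1},\vec v_i\rangle\Big)\vec v_k\vec v_1^{\,T}.
\]
Let $\vec x,\vec y$ be real unit vectors and $k\ge4$. We can pass from $\vec v_1=\vec y$ to $\vec v_4=\dots=\vec v_k=(-1)^k\vec x$ in three steps of angle at most $\pi/3$. The coefficient is then $\vec x\vec y^{\,T}$ times a number that is at least $1/8$. By the singular value decomposition, any real matrix $X$ is the coefficient of $\omega^k$ in a nonnegative combination of strings of length $k$, of total weight at most $8\|X\|_1$. Here $\|\cdot\|_1$ is the trace norm.

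Write $N=\sum_kX_k\omega^k$. Cauchy's estimate on $|\omega|=k^2$ gives $\|X_k\|_1\le Cde^{\tau k}k^{-2k}$. Use strings to cancel the terms of degree $k>n$ one at a time, starting from the top, and let $W_k$ be the weight used at degree $k$. For $k\ge1$, the coefficient of $\omega^k$ in a string of length $j$ has trace norm at most $\binom jk$. Therefore
\[
W_k\le8\|X_k\|_1+8\sum_{j>k}\binom jkW_j.
\]
Multiply by $k!\,10^k$ and sum over $k>n$. Since $8\sum_{i\ge1}10^{-i}/i!<0.9$, we obtain
\[
\sum_{k>n}k!\,10^kW_k\le80\,Cd\sum_{k>n}k!\,(10e^\tau)^kk^{-2k}.
\]
The right side is the tail of a convergent series, so it is at most $\epsilon$ for large $n$.
\end{proof}

\begin{lemma}\label{L:head}
A real dissipative $d\times d$ polynomial $H$ of degree at most $n$ is the upper left block of a string on $\mathbb R^{3d}$ of length at most $dn$.
\end{lemma}

\begin{proof}
We work in the variable $z$. On $|z|=1$, the trigonometric polynomial $I-H^*H$ is positive semidefinite. By the matrix Fej\'er--Riesz theorem \cite{Ro}, it equals $R^*R$ for a $d\times d$ polynomial $R$ of degree at most $n$. Write $R=R_1+iR_2$ with real polynomials $R_1,R_2$. Since $H$ is real, $R_1-iR_2$ is another such factor. Averaging the two identities shows that the $3d\times d$ block column $V$ with entries $H,R_1,R_2$ is an isometry on $|z|=1$. At $z=1$ its entries are $I,0,0$.

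Suppose that $V=\sum_jV_jz^j$ has degree $k\ge1$. The identity $V^*V=I$ gives $V_k^TV_0=0$. Let $P$ be the orthogonal projection onto $\mathcal R(V_k)$. Then $(I-P+z^{-1}P)V$ is a real polynomial of smaller degree, isometric on the circle, with the same value at $z=1$. Repeating this, we get $V(z)=U\,V(1)$, where $U$ is a product of at most $n$ factors $I-P+zP=I-\omega P$. There is at least one factor, because $H$ is not constant. Each $P$ has rank at most $d$, so each factor is a string of length at most $d$.
\end{proof}

The extra coordinates in Lemma \ref{L:head} may be unstable for large $\omega$. We deal with this by averaging them into a larger block that carries a Chebyshev polynomial.

\begin{proof}[Proof of Theorem \ref{Th:lower}]
Choose $\tau$ with $2L<\tau<2/\sqrt\alpha$, and put $t=\alpha h^2$. Take $B$ and $B_t$ from Lemmas \ref{L:finite} and \ref{L:poly}, and a real unit vector $\vec a\in\mathcal N(B(1))$. Define
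\[
N_t=B_t\,(I-\omega\vec a\vec a^{\,T})^{-1}=B_t+\frac{\omega}{1-\omega}B_t\vec a\vec a^{\,T},
\]
and define $N$ from $B$ in the same way. Since $B_t(1)\vec a=0$, the function $N_t$ is a polynomial of degree at most $\tau\sqrt t/2$. The function $N$ is entire, and it is dissipative because $I-\omega\vec a\vec a^{\,T}$ is unitary on $\partial\Delta$. By Lemma \ref{L:poly} and the maximum principle, $N_t\to N$ locally uniformly and $\|N_t\|\le Ce^{\tau\sqrt{|\omega|}}$. Also $N_t(0)=I$, and $N_t'(0)=N'(0)$ is symmetric.

Apply Lemma \ref{L:tail} to $N_t$, with $\epsilon\le1/10$. For $0\le W\le2\epsilon$, the polynomial
\begin{equation}\label{Eq:H}
H=I+\frac1{1-W}\Big(N_t-I-\sum_iw_i(U_i-I)\Big)
\end{equation}
has degree at most $n$. On $|\omega|\le3$ we have $\|U_i-I\|\le4^{k_i}$, so $H-N=O(\epsilon)+o(1)$ there. This difference vanishes at $0$ and has a symmetric derivative at $0$. By Lemma \ref{L:perturb}, we can fix $\epsilon$ so that $H$ is dissipative for all such $W$ and all large $t$. This also fixes $n$, independently of $t$.

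Let $T_\nu$ be the Chebyshev polynomial of degree $\nu=\lfloor\sqrt t/2\rfloor$, and put
\[
g_t=\frac{T_\nu(1+2z/t)}{T_\nu(1+2/t)}=\sum_kc_kz^k.
\]
Its zeros in $z$ are negative, so the $c_k$ are nonnegative, and their sum is $1$. As $t\to\infty$, we have $g_t\to\cosh\sqrt z/\cosh1$ locally uniformly, and hence $c_k\to1/((2k)!\cosh1)$. For large $t$ it follows that $c_0\ge0.6$, and that $|g_t|\le1/T_\nu(1+2/t)\le0.7$ when $1\le\omega\le t$. We can also fix first $D\ge4d$, and then $n_1\ge dn$, so that for all large $t$,
\[
Dc_k\ge2d\quad(1\le k\le dn),\qquad D\sum_{k>n_1}c_k\le\epsilon.
\]
Now set
\[
W=\sum_iw_i+D\sum_{k>n_1}c_k\le2\epsilon,\qquad
\tilde g=1+\frac1{1-W}\sum_{k=1}^{n_1}c_k(z^k-1).
\]
As a polynomial in $z$, $\tilde g$ has constant term at least $1-0.4/0.8=1/2$. So the coefficients of $z^0,\dots,z^{dn}$ in $D\tilde g$ are at least $2d$, and the others are nonnegative.

Let $H$ be given by Equation (\ref{Eq:H}) with this $W$, and let $U$ be the string from Lemma \ref{L:head}. Let $\sigma(z)$ be the trace of the lower right $2d\times2d$ block of $U$. This real polynomial has degree at most $dn$, and $\sigma(1)=2d$. Its modulus is at most $2d$ on $|z|=1$, so its coefficients are at most $2d$. Therefore
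\[
\frac{D\tilde g-\sigma}{D-2d}=\sum_{k=0}^{n_1}\pi_kz^k,\qquad\text{with }\pi_k\ge0\text{ and }\sum_k\pi_k=1.
\]
Each $U\oplus z^kI_{D-2d}$ is a string on $\mathbb R^{d+D}$ of length at most $dn+Dn_1$. Average these strings with the weights $\pi_k$, and then average over conjugation by all signed permutations of the last $D$ coordinates. The second average removes the off-diagonal blocks, and replaces the lower right $D\times D$ block by the scalar matrix with the same trace. The result is $H\oplus\tilde gI_D$, which is thus a convex combination of strings.

With $\vec e_j$ denoting the standard basis, we now have
\begin{align*}
N_t\oplus g_tI_D={}&(1-W)(H\oplus\tilde gI_D)+\sum_iw_i(U_i\oplus I_D)\\
&+\sum_{k>n_1}\ \sum_{j=d+1}^{d+D}c_k\,(I-\omega\vec e_j\vec e_j^{\,T})^k.
\end{align*}
To check this, note that the weights sum to $1$, and subtract $I$ from both sides. So $N_t\oplus g_tI_D$ is a finite convex combination of strings. Their lengths are at most $\max\{dn+Dn_1,\tau\sqrt t/2\}$, which is at most $h-1$ for large $h$.

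Place the vector $\vec a\oplus0$ at the root. For each string, attach to the root a path that carries the vectors of the string, and give this path the weight of the string. The tree has at most $h$ levels, and its iteration matrix on the whole space is
\[
(N_t\oplus g_tI_D)\big((I-\omega\vec a\vec a^{\,T})\oplus I_D\big)=B_t\oplus g_tI_D.
\]
On $[1,t]$ its spectral radius is at most $q_1=\max\{q_0,0.7\}$. A vector in $\mathcal N(A)$ would be fixed by this matrix, so the system has rank $d_\alpha=d+D$.

Finally, approximate the weights at the root by positive rationals with sum $1$. By continuity on the compact interval $[1,t]$, we can keep the spectral radius below $q=(1+q_1)/2$. Repeating each path an appropriate number of times then makes all the weights equal.
\end{proof}

\subsection{Extensions}

The proof of Theorem \ref{Th:upper} uses only Equation (\ref{Eq:three}). These properties persist in the block version of the algorithm mentioned in \cite{HKW}, where each node makes one relaxed orthogonal projection onto the solution set of several equations. That version includes ours, so Equation (\ref{Eq:main}) holds for it as well.

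For the same reason, we obtain a version of Riesz's lemma for the spectral radius. Let $B$ be any square matrix polynomial of degree at most $h$, with $B(0)=I$ and $B(1)$ singular. If $\rho(B)\le1$ on $[0,t]$, then $t\le1+h^2/L^2$. By Theorem \ref{Th:lower}, no constant smaller than $L^{-2}$ works for all degrees and sizes.

\section{Examples}

The proof of Theorem \ref{Th:lower} gives no explicit values for $d_\alpha$, $q$, or the number of nodes. We also do not determine $\Omega_h$ for any fixed $h\ge2$. The upper bound is explicit, however, and can be compared with small trees.

\begin{example}
Put $s=\sinh^2x$ in Theorem \ref{Th:upper}. For $h=2$ the bound is $1+(1+2s)^2/s$, and $s=1/2$ gives $\Omega_2\le9$. For $h=3$ it is $1+(1+s)(1+4s)^2/s$, and $s=(\sqrt3-1)/4$ gives $\Omega_3\le10+6\sqrt3$. The trees tested in \cite{HKW} have two and three levels.
\end{example}

\begin{example}
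Take a star with the row $(1,1,1,1,1)/\sqrt5$ at the root and the rows $\vec e_2,\dots,\vec e_5$ at four equally weighted leaves. Then $1-\omega/4$ is an eigenvalue of $\mathcal B(\omega)$ three times. The other two eigenvalues are the roots of a real monic quadratic $P$ with
\[
P(0)=(1-\omega)\Big(1-\frac\omega4\Big),\qquad P(1)=\frac{\omega^2}{20},\qquad
P(-1)=4-\frac{5\omega}2+\frac{9\omega^2}{20}.
\]
For $\omega>0$ the last two values are positive. So both roots lie in the open unit disc exactly when $P(0)<1$, that is, when $\omega<5$. This nonsingular system has $\Omega=5$, and hence $5\le\Omega_2\le9$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Ar} W.~Arveson, \emph{Notes on extensions of $C^*$-algebras}, Duke Math. J. \textbf{44} (1977), 329--355.

\bibitem{Borgard} R.~Borgard, S.~N. Harding, H.~Duba, C.~Makdad, J.~Mayfield, R.~Tuggle, and E.~S. Weber, \emph{Accelerating the distributed Kaczmarz algorithm by strong over-relaxation}, Linear Algebra Appl. \textbf{611} (2021), 334--355.

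\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and polynomial inequalities}, Springer, 1995.

\bibitem{Bu} L.~Bungart, \emph{On analytic fiber bundles. I}, Topology \textbf{7} (1968), 55--68.

\bibitem{CEH} Y.~Censor, T.~Elfving, and G.~T. Herman, \emph{Averaging strings of sequential iterations for convex feasibility problems}, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp.~101--113.

\bibitem{Finch} S.~R. Finch, \emph{Mathematical constants}, Cambridge University Press, 2003.

\bibitem{Gl} J.~Globevnik, \emph{Schwarz's lemma for the spectral radius}, Rev. Roumaine Math. Pures Appl. \textbf{19} (1974), 1009--1012.

\bibitem{GL} I.~Gohberg and J.~Leiterer, \emph{Holomorphic operator functions of one variable and applications}, Birkh\"auser, 2009.

\bibitem{HW} E.~Hairer and G.~Wanner, \emph{Solving ordinary differential equations II}, second ed., Springer, 1996.

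\bibitem{HKW} C.~Hegde, F.~Keinert, and E.~S. Weber, \emph{A Kaczmarz algorithm for solving tree based distributed systems of equations}, 2019, arXiv:1904.05732.

\bibitem{Ho} L.~H\"ormander, \emph{Some inequalities for functions of exponential type}, Math. Scand. \textbf{3} (1955), 21--27.

\bibitem{JN} R.~Jeltsch and O.~Nevanlinna, \emph{Stability of explicit time discretizations for solving initial value problems}, Numer. Math. \textbf{37} (1981), 61--91.

\bibitem{K} S.~Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A (1937), 355--357.

\bibitem{Moorman} J.~D. Moorman, T.~K. Tu, D.~Molitor, and D.~Needell, \emph{Randomized Kaczmarz with averaging}, 2020, arXiv:2002.04126.

\bibitem{Ro} M.~Rosenblum, \emph{Vectorial Toeplitz operators and the Fej\'er--Riesz theorem}, J. Math. Anal. Appl. \textbf{23} (1968), 139--147.

\bibitem{Sl} Z.~S{\l}odkowski, \emph{Analytic set-valued functions and spectra}, Math. Ann. \textbf{256} (1981), 363--386.

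\bibitem{Va} P.~P. Vaidyanathan, \emph{Multirate systems and filter banks}, Prentice Hall, 1993.

\bibitem{V} E.~Vesentini, \emph{On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4) \textbf{1} (1968), 427--429.

\bibitem{Vo} D.~Voiculescu, \emph{A note on quasi-diagonal $C^*$-algebras and homotopy}, Duke Math. J. \textbf{62} (1991), 267--271.

\end{thebibliography}

\end{document}
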